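\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\def\ev{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\mcA{\mathcal{A}}
\def\mcB{\mathcal{B}}
\def\mcW{\mathcal{W}}
\def\tr{\operatorname{tr}}
\def\var{\operatorname{Var}}
\def\Xt{\widetilde{X}}

\begin{document}

\title{\bf Statistical Inference with Many Regressors under Mixing Data: A Sharp Threshold Attained by Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is most useful when the dimension $d$ is large, yet the theory of inference with SGD under mixing keeps $d$ fixed. We ask how fast $d$ may grow with the sample size $n$ if one regression coefficient is to be estimated at the root-$n$ rate, without sparsity and without a model for the dynamics. Suppose that $d\le n^{1-\delta}$ and that the maximal correlations of the series are bounded by a regular sequence $\rho(k)$ satisfying Ibragimov's condition for the central limit theorem. We prove that the minimax error has exact order $n^{-1/2}+d\rho(n)/n$, and that the usual normal limit can be attained if and only if $d\rho(n)=o(\sqrt n)$. The second term disappears under $\phi$-mixing, even at a logarithmic rate, and under strong mixing with any exponent above one. One algorithm attains all of these bounds: the two-trajectory mini-batch SGD of Liu, Chen and Shang, run with a few very long blocks. It makes one pass, stores $O(d)$ numbers, and yields confidence intervals in dimensions where offline least squares is dominated by its bias. The main tool is a new inequality for bilinear forms of a $\rho$-mixing sequence.
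\end{abstract}

\section{Introduction}
Let $Z_t=(X_t,\Xt_t,Y_t)\in\R^d\times\R^d\times\R$ be a stationary time series. The parameter studied in this paper is the solution $\theta^*$ of
\begin{equation}\label{eq:model}
\ev\{X_t(Y_t-\Xt_t^\top\theta)\}=0 .
\end{equation}
The leading case is $\Xt_t=X_t$, in which $\theta^*$ minimizes $\ev(Y_t-X_t^\top\theta)^2$. We observe $Z_1,\dots,Z_n$ and want a confidence interval for $v^\top\theta^*$, where $v$ is a given unit vector. Write $G=\ev(X_t\Xt_t^\top)$ and $\epsilon_t=Y_t-\Xt_t^\top\theta^*$, and put
\begin{equation}\label{eq:linear}
L_n=\frac1n\sum_{t=1}^n v^\top G^{-1}X_t\epsilon_t,\qquad \sigma_n^2=n\var(L_n).
\end{equation}
For fixed $d$, the solution of the empirical version of \eqref{eq:model} has error $L_n+o_P(n^{-1/2})$ in the direction $v$, and $\sigma_n^2$ converges to the long-run sandwich variance. When $d$ grows, this estimator can carry a bias of order $d/n$, which invalidates the normal approximation from $d\asymp\sqrt n$ on. Our aim is to find out when this barrier belongs to the estimator and when it is forced by the dependence in the data.

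\subsection{Related Works}
Inference with SGD rests on the central limit theorem for averaged iterates \citep{ruppert,pj}. For independent observations, intervals can be obtained by bootstrap \citep{fang}, by covariance estimation \citep{chen}, or by random scaling \citep{lee}. \citet{liu} extended the theory to $\phi$-mixing series. They run two mini-batch trajectories on alternate blocks, so that the independent-block argument of \citet{yu} applies to each trajectory and no observation is wasted. Their results cover general losses, with $d$ fixed and mixing coefficients that decay at a high polynomial rate, and they raise the extension to strong mixing as an open direction. More recently, \citet{shen} studied the last iterate under martingale-type dependence, and \citet{lileiwu} studied quantile SGD for dependent streams.

A second line of work removes the $\sqrt n$ barrier for independent data. The jackknife reaches nearly $d=n^{2/3}$ for smooth estimating equations \citep{lin}. Sample splitting combined with higher-order expansions goes further \citep{kl}, and \citet{ck} obtain normal limits for regression coefficients when $d\log^2n=o(n)$. These arguments use the independence of different parts of the sample.

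For time series, \citet{ms} show that feedback from the error to future regressors biases least squares severely, even in a correctly specified model. Their correction allows $d$ proportional to $n$, but assumes i.i.d.\ errors and linear feedback lasting finitely many periods. \citet{lt} treat ridge regression in the proportional regime for a class of row-dependent designs, \citet{adamek} rely on sparsity, and \citet{ziemann} bound the prediction error of least squares under $\beta$-mixing. We know of no earlier result that identifies the dimensions in which root-$n$ inference is possible under a mixing condition alone.

\medskip
\noindent\textbf{Notation:} The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For random $A$, set $\|A\|_p=(\ev\|A\|^p)^{1/p}$ and $\|A\|_{F,p}=(\ev\|A\|_F^p)^{1/p}$. For a function $f$ and a set of times $I$, set $f(I)=\sum_{t\in I}f(Z_t)$. The dimension, the law of the series and $v$ may all change with $n$. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on them. Convergence in distribution is written $\Rightarrow$.

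\subsection{Challenges and Our Contribution}
In fixed dimension the choice of mixing coefficient matters little. For example, the central limit theorem for $\phi$-mixing sequences with $\sum_j\phi^{1/2}(2^j)<\infty$ is a special case of the theorem for $\rho$-mixing sequences with $\sum_j\rho(2^j)<\infty$ \citep{ibragimov}. In high dimension the conditions are quite different. Stacking independent copies of a series leaves its maximal correlations unchanged, whereas coefficients based on total variation can tend to one; see \citet{hanwu}. Thus $\rho$-mixing is a natural assumption when there are many regressors, but it does not allow separated blocks to be replaced by independent ones.

The following example shows that information is really lost. It is a regression whose nuisance coefficients drift slightly and slowly.

\begin{proposition}\label{prop:example}
Let $2\le d\le n$ and $0<r\le1$. Let $W_t,\zeta_t\sim N(0,I_{d-1})$ and $e_t,e_t'\sim N(0,1)$, $t\in\mathbb Z$, be independent. For $b\in\R^{d-1}$ and $L\in\{n,2n\}$, let $P_{b,L}$ be the law of the series with $X_t=\Xt_t=(D_t,W_t^\top)^\top$ and
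\[
D_t=W_t^\top\beta_t+e_t,\qquad Y_t=W_t^\top\beta_t+e_t',\qquad \beta_t=b+\kappa\sum_{i=t-L+1}^t\zeta_i .
\]
Here $\kappa^2=c_0r/n^2$ for a small absolute constant $c_0\in(0,1]$. Put $s=c_0r(d-1)/n$.
\begin{enumerate}[label=(\roman*)]
\item Under $P_{b,L}$ the series is $(L-1)$-dependent, and the maximal correlation between its past and its future is at most $r$.
\item The coefficient $\theta_1^*$ equals $s/(1+s)$ under every $P_{b,n}$, and $2s/(1+2s)$ under $P_{0,2n}$.
\item The law of $(Z_1,\dots,Z_n)$ under $P_{0,2n}$ is the mixture of its laws under $P_{b,n}$ over $b\sim N(0,n\kappa^2I_{d-1})$.
\end{enumerate}
\end{proposition}

No method can therefore locate $\theta_1^*$ to within a small multiple of $rd/n$. The main difficulty is to show that nothing worse can happen. The nonlinear part of the error of SGD consists of bilinear forms in two block averages, with a random matrix between them. Even without that matrix, the usual covariance inequality applied to the square of such a form gives only the order $d\rho^{1/2}(n)/n$. Removing the square root requires the mixing condition at all time scales, and in both directions of time.

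The paper makes three contributions.
\begin{enumerate}[label=(\roman*)]
\item Under $\rho$-mixing we find the minimax rate $n^{-1/2}+d\rho(n)/n$, with no logarithmic gap, and the necessary and sufficient condition $d\rho(n)=o(\sqrt n)$ for the normal limit. If $\rho(k)\asymp k^{-\nu}$ with $\nu<1/2$, the critical dimension is $n^{1/2+\nu}$.
\item Under $\phi$-mixing with $\sum_j\phi^{1/2}(2^j)<\infty$, or strong mixing with an exponent above one, every $d\le n^{1-\delta}$ is admissible. For linear estimating equations this answers the question of \citet{liu} on strong mixing, in nearly linear dimension.
\item The upper bounds and the confidence intervals come from one pass of mini-batch SGD with $O(d)$ memory. The alternating scheme is that of \citet{liu}. The schedule and the analysis, in particular the bilinear inequality of Theorem~\ref{thm:bilinear}, are new.
\end{enumerate}

Section~\ref{sec:alg} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Supplement.

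\section{Mini-batch Stochastic Gradient Descent with Long Blocks}\label{sec:alg}
Fix an integer $H\ge1$, which will be the number of degrees of freedom of the interval. Choose a block length $m$ that is a power of two, and put
\[
N=n/m,\qquad T=\lceil\log^2n\rceil,\qquad J=H\left\lfloor\frac{N/2-2}{H}\right\rfloor .
\]
There are $T$ burn-in iterations, followed by $J$ averaging iterations. Let $h_t=\max(T+1-t,1)$, and let the batch size $B_t$ be the largest power of two not exceeding $m/h_t^2$. Thus $B_t$ is nondecreasing, and $B_t=m$ for $t\ge T$. Cut the time axis into consecutive blocks
\[
I_1^a,\ I_1^b,\ I_2^a,\ I_2^b,\ \dots,\ I_{T+J}^a,\ I_{T+J}^b,\qquad |I_t^a|=|I_t^b|=B_t .
\]
Their total length is at most $4m+2Jm\le n$. Starting from $\theta_0^a=\theta_0^b=0$, and with a constant learning rate $\gamma$, compute
\begin{equation}\label{eq:sgd}
\theta_t^k=\theta_{t-1}^k+\frac{\gamma}{B_t}\sum_{i\in I_t^k}X_i(Y_i-\Xt_i^\top\theta_{t-1}^k),\qquad k=a,b .
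\end{equation}
Divide $\{T+1,\dots,T+J\}$ into $H$ consecutive groups of equal size, and let $\bar\theta_j^k$ be the average of $\theta_t^k$ over the $j$th group. The estimator and its squared standard error are
\begin{equation}\label{eq:estimator}
\bar\theta=\frac1{2H}\sum_{j=1}^H(\bar\theta_j^a+\bar\theta_j^b),\qquad
\widehat S^2=\frac1{4H^2}\sum_{j=1}^H\{v^\top(\bar\theta_j^a-\bar\theta_j^b)\}^2 .
\end{equation}
All sums are accumulated as the data arrive. Each observation is read once at a cost of $O(d)$ operations, and no $d\times d$ matrix is formed.

\begin{Example}[Least squares]
Take $\Xt_t=X_t$. The regression may be misspecified, the errors may be serially correlated and heteroskedastic, and they may affect later regressors in a nonlinear way.
\end{Example}
\begin{Example}[Vector autoregression]
For a $d$-dimensional series $V_t$, take $X_t=\Xt_t=V_{t-1}$ and let $Y_t$ be a coordinate of $V_t$. The regressors are then not strictly exogenous.
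\end{Example}
\begin{Example}[Policy evaluation]
Let $X_t$ be the feature vector of the current state, $Y_t$ the reward, and $\Xt_t=X_t-\lambda X_{t+1}$ with a discount factor $\lambda\in(0,1)$. Then \eqref{eq:sgd} is mini-batch temporal difference learning, and stationarity gives $u^\top Gu\ge(1-\lambda)\ev(u^\top X_t)^2$.
\end{Example}

\section{Asymptotic Theory}\label{sec:theory}
We first bound the error of $\bar\theta$, then construct the interval, and finally show that no estimator does better.

\subsection{Convergence Rate}
\begin{Definition}
For $\sigma$-fields $\mcA$ and $\mcB$, let $\rho(\mcA,\mcB)$ be the supremum of the correlations between square-integrable variables measurable with respect to them. With suprema over $A\in\mcA$, $\pr(A)>0$, and $B\in\mcB$, let
\[
\alpha(\mcA,\mcB)=\sup|\pr(A\cap B)-\pr(A)\pr(B)|,\qquad \phi(\mcA,\mcB)=\sup|\pr(B\mid A)-\pr(B)| .
\]
The coefficients $\rho_Z(k)$, $\alpha_Z(k)$ and $\phi_Z(k)$ are obtained with $\mcA=\sigma(Z_t:t\le0)$ and $\mcB=\sigma(Z_t:t\ge k)$.
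\end{Definition}
One always has $\alpha_Z\le\rho_Z\le2\phi_Z^{1/2}$ \citep{bradley}. In the assumptions below, the constants and the bounding sequences do not depend on $n$.

\begin{Assumption}\label{as:moments}
The series is strictly stationary. There is $K\ge1$ such that, for all unit vectors $u$ and all $p\ge2$,
\[
\max\{\|u^\top X_t\|_p,\|u^\top\Xt_t\|_p,\|Y_t\|_p\}\le Kp,\qquad u^\top Gu\ge1/K .
\]
\end{Assumption}

\begin{Assumption}\label{as:mixing}
One of the following holds.
\begin{itemize}
\item[$(\rho)$] $\rho_Z(k)\le\rho(k)$, where $\rho$ is positive and nonincreasing, $\sum_j\rho(2^j)<\infty$, and $\rho(j)\lesssim(k/j)^\nu\rho(k)$ for all $j\le k$ and some $\nu\in(0,1/2)$.
\item[$(\phi)$] $\phi_Z(k)\le\phi(k)$, where $\phi$ is nonincreasing and $\sum_j\phi^{1/2}(2^j)<\infty$.
\item[$(\alpha)$] $\alpha_Z(k)\lesssim k^{-\tau}$ for some $\tau>1$.
\end{itemize}
\end{Assumption}

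\begin{Assumption}\label{as:tuning}
We have $d\le n^{1-\delta}$ for some $\delta\in(0,1)$, the learning rate is a constant in $(0,1/(16K^5)]$, and $2H+4\le N\le\log n$.
\end{Assumption}

Assumption~\ref{as:moments} asks for subexponential marginals and a well-conditioned design. The last requirement in $(\rho)$ concerns only the bounding sequence. It holds for multiples of $k^{-\nu}$ and of $\log^{-\lambda}(ek)$, $\lambda>1$, and a series that mixes faster also obeys these bounds. The restriction on $\gamma$ serves only to make $I-\gamma G$ a contraction.

The analysis under $(\rho)$ depends on the following inequality, which does not involve the algorithm.

\begin{theorem}\label{thm:bilinear}
Let the stationary series $(Z_t)$ satisfy $(\rho)$. Let $f(Z_t)$ and $g(Z_t)$ be centered vectors in $\R^d$ such that $\|u^\top f(Z_t)\|_p$ and $\|u^\top g(Z_t)\|_p$ are at most $K_p<\infty$ for all unit $u$ and all $p\ge2$. Let $I$ and $I'$ be disjoint intervals whose common length $\ell\ge d$ is a power of two, with $I$ before $I'$. Let $\Phi$ be any $d\times d$ random matrix with $\|\Phi\|\le1$ that is a function of the observations strictly between $I$ and $I'$. Then, for every $\eta>0$,
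\[
\ev\,|f(I')^\top\Phi\,g(I)|\le C\ell\,\{d\rho(\ell)+d^{1/2+\eta}\},
\]
where $C$ depends only on $\eta$, the constants $K_p$ and the bounding sequence.
\end{theorem}

For independent data the natural size of this form is $\ell d^{1/2}$. The term $\ell d\rho(\ell)$ is what the covariance inequality gives for its \emph{mean} when $\Phi$ is the identity and the intervals are $\ell$ apart. The theorem says that the two terms also control its fluctuations, whatever $\Phi$ is.

\begin{theorem}\label{thm:expansion}
Under Assumptions~\ref{as:moments}--\ref{as:tuning}, we have $\sigma_n\lesssim1$ and
\[
v^\top(\bar\theta-\theta^*)=L_n+O_P\{(nN)^{-1/2}+b_n\},
\]
where $b_n=N^{3/2}d\rho(n)/n$ under $(\rho)$, and $b_n=0$ under $(\phi)$ or $(\alpha)$.
\end{theorem}

With $N$ bounded, the error is $O_P\{n^{-1/2}+d\rho(n)/n\}$ under $(\rho)$ and $O_P(n^{-1/2})$ in the other two cases. This choice requires no knowledge of the type or the rate of mixing.

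\subsection{Asymptotic Normality and Interval Estimation}
\begin{theorem}\label{thm:normal}
Suppose that Assumptions~\ref{as:moments}--\ref{as:tuning} hold, $N\to\infty$, $\sqrt n\,b_n\to0$ and $\liminf\sigma_n>0$. Then
\[
\frac{\sqrt n\,v^\top(\bar\theta-\theta^*)}{\sigma_n}\Rightarrow N(0,1),\qquad
\frac{v^\top(\bar\theta-\theta^*)}{\widehat S}\Rightarrow t_H,
\]
where $t_H$ is Student's distribution with $H$ degrees of freedom.
\end{theorem}

Hence $v^\top\bar\theta\pm t_{H,0.975}\widehat S$ has asymptotic coverage $95\%$. The estimator has the same first-order error $L_n$ as in fixed dimension. Studentizing with a fixed number of group estimates follows \citet{im}. Here the difference between the two trajectories supplies the scale, so no bootstrap replicates are needed.

\subsection{Optimality}
Fix a bounding sequence as in $(\rho)$, and let $v$ be the first coordinate vector. Let $\mathcal P_n$ be the class of all laws with $\Xt_t=X_t$ that satisfy Assumption~\ref{as:moments}, condition $(\rho)$ and $\sigma_n\ge1/2$. In the next theorem an estimator is any function of $Z_1,\dots,Z_n$, with no restriction on memory or computation.

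\begin{theorem}\label{thm:optimal}
Let $2\le d\le n^{1-\delta}$, and let $K$ exceed a suitable absolute constant. Put $\psi_n=n^{-1/2}+d\rho(n)/n$.
\begin{enumerate}[label=(\roman*)]
\item The minimax rate is $\psi_n$. That is, $\bar\theta_1-\theta_1^*=O_P(\psi_n)$ uniformly over $\mathcal P_n$ when $N$ is bounded, and for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P_n}P(|\widehat\theta-\theta_1^*|\ge c\psi_n)\ge1/4 .
\]
\item There is a sequence of estimators with $\sqrt n(\widehat\theta-\theta_1^*)/\sigma_n\Rightarrow N(0,1)$ uniformly over $\mathcal P_n$ if and only if $d\rho(n)=o(\sqrt n)$. In that case $\bar\theta_1$ has this property when $N\to\infty$ slowly enough.
\end{enumerate}
\end{theorem}

\begin{Remark}
Within the range $d\le n^{1-\delta}$, the theorems give the following picture.
\begin{center}
\begin{tabular}{ll}
\hline
Bound on the dependence & Normal limit attainable\\
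\hline
$\rho_Z(k)\lesssim\log^{-\lambda}(ek)$, $\lambda>1$ & if and only if $d=o(\sqrt n\log^\lambda n)$\\
$\rho_Z(k)\lesssim k^{-\nu}$, $0<\nu<1/2$ & if and only if $d=o(n^{1/2+\nu})$\\
$\rho_Z(k)\lesssim k^{-1/2}$ & always\\
$\phi_Z(k)\lesssim\log^{-2\lambda}(ek)$, $\lambda>1$ & always\\
$\alpha_Z(k)\lesssim k^{-\tau}$, $\tau>1$ & always\\
\hline
\end{tabular}
\end{center}
The third row follows from the second by taking $\nu$ close to $1/2$. The condition in the fourth row implies the one in the first, and in fixed dimension they lead to the same limit. With many regressors, one allows $d$ to be nearly $n$ and the other stops near $\sqrt n$.
\end{Remark}

\section{Conclusion and Future Works}\label{sec:conclusion}
For a $\rho$-mixing series, the possibility of root-$n$ inference on a regression coefficient is decided by the single number $d\rho(n)/\sqrt n$. The obstruction is absent under the conditions $(\phi)$ and $(\alpha)$. Mini-batch SGD on alternate blocks reaches the optimal rate in each case, so processing the data as a stream costs nothing to this order.

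Our results concern linear estimating equations. Nonlinear losses add a curvature bias and multilinear terms that Theorem~\ref{thm:bilinear} does not cover, and their threshold under $\rho$-mixing is open. We have also not treated dimensions between $n^{1-\delta}$ and $n$, or streams whose length is unknown in advance. Finally, the theory is asymptotic, and the choice of $N$ in finite samples remains to be studied.

\section*{Supplement}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\Roman{subsection}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Section~\ref{sup:prelim} contains the matrix estimates. Sections~\ref{sup:bilinear}--\ref{sup:normal} prove Theorems~\ref{thm:bilinear}--\ref{thm:normal}, and Section~\ref{sup:lower} proves Proposition~\ref{prop:example} and Theorem~\ref{thm:optimal}. For a random matrix $A$ we write $\|A\|_{(p)}=\{\ev\tr(A^\top A)^{p/2}\}^{1/p}$, so that $\|A\|_p\le\|A\|_{(p)}$.

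\subsection{Preliminary Lemmas}\label{sup:prelim}
We use the following published facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:moment} Let $f(Z_t)$ be real and centered, with $\|f(Z_t)\|_p\le K_p$ for all $p$, and let $I$ be an interval. Under $(\rho)$ or $(\phi)$, we have $\|f(I)\|_p\lesssim|I|^{1/2}$ for every $p\ge2$ \citep[Theorem 1.1]{shao}. Under $(\alpha)$, this holds for some $p>2$ \citep{yokoyama,shaoyu}. The constants depend only on $p$ and on the bounds for the moments and the mixing coefficients.
\item\label{F:dehling} If $U$ and $V$ are bounded vectors in a Hilbert space, measurable with respect to $\mcA$ and $\mcB$, then $|\ev\langle U,V\rangle-\langle\ev U,\ev V\rangle|\le C\alpha(\mcA,\mcB)\|U\|_\infty\|V\|_\infty$ with an absolute constant $C$ \citep{dehling}.
\item\label{F:tv} If $U$ and $V$ are measurable with respect to $\mcA$ and $\mcB$, their joint law is within $\phi(\mcA,\mcB)$ of the product of their laws in total variation \citep{bradley}.
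\item\label{F:burkholder} Martingale differences $x_i$ in a Hilbert space satisfy $\|\sum_ix_i\|_{3/2}\le2\|(\sum_i\|x_i\|^2)^{1/2}\|_{3/2}$ \citep{burkholder}.
\item\label{F:rx} Matrix martingale differences $A_i$ satisfy $\|\sum_iA_i\|_{(p)}^2\le(p-1)\sum_i\|A_i\|_{(p)}^2$ for $p\ge2$ \citep{rx}.
\end{enumerate}

The first lemma carries Ibragimov's doubling argument over to matrices, using a block-matrix device familiar from \citet{kittaneh}.

\begin{lemma}\label{lem:matrix}
Let $(A_i)$ be a stationary sequence of symmetric random matrices whose $\rho$-mixing coefficients are bounded by $\rho(k)\to0$. Let $p\ge4$. The following bounds hold with constants depending only on $p$ and the sequence $\rho$.
\begin{enumerate}[label=(\roman*)]
\item If $A_i$ is positive semidefinite, then $\|\sum_{i\le M}A_i\|_{(p)}\lesssim M^{2/p}\|A_1\|_{(p)}+M\|\ev A_1\|_{(p)}$.
\item If $\ev A_i=0$, then $\|\sum_{i\le M}A_i\|_{(p)}\lesssim M^{2/3}\|A_1\|_{(p)}$.
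\end{enumerate}
\end{lemma}
\begin{proof}
Split the indices into residue classes modulo a large constant. We may then assume that the maximal correlation between the past and the future of the sequence is at most $\rho_0$, a constant as small as we wish. Put $x_l=\|\sum_{i\le l}A_i\|_{(p)}$.

(i) Let $P=\sum_{i\le l}A_i$, $Q=\sum_{l<i\le2l}A_i$ and $y=\|\ev A_1\|_{(p)}$. The matrices
\[
P+Q\qquad\text{and}\qquad\begin{pmatrix}P&P^{1/2}Q^{1/2}\\ Q^{1/2}P^{1/2}&Q\end{pmatrix}
\]
have the same nonzero eigenvalues. Separating the diagonal and off-diagonal blocks gives
\[
x_{2l}\le2^{1/p}\{x_l+\|P^{1/2}Q^{1/2}\|_{(p)}\}.
\]
The inequality of \citet{lieb} states that $\tr(Q^{1/2}PQ^{1/2})^{p/2}\le\tr(P^{p/2}Q^{p/2})$. Let $\widetilde Q$ be a copy of $Q$ independent of $P$. Bounding the covariances entry by entry and using the Cauchy--Schwarz inequality, we get
\[
\|P^{1/2}Q^{1/2}\|_{(p)}^p\le\ev\tr(P^{p/2}\widetilde Q^{p/2})+\rho_0x_l^p .
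\]
Expand the trace in the eigenbases of $P$ and $\widetilde Q$, and use $2(\lambda\mu)^{p/2}\le\lambda^{p-1}\mu+\lambda\mu^{p-1}$ for their eigenvalues. Since $P$ and $\widetilde Q$ are i.i.d., H\"older's inequality gives
\[
\ev\tr(P^{p/2}\widetilde Q^{p/2})\le\ev\tr(P^{p-1}\ev P)\le x_l^{p-1}ly .
\]
For small $\rho_0$, Young's inequality now yields $x_{2l}\le2^{2/p}x_l+Cly$. Because $2^{2/p}<2$, iteration proves (i) when $M$ is a power of two. The general case follows since $x_l$ is nondecreasing.

(ii) If $\rho(\mcA,\mcB)\le\rho_0$, the map $A\mapsto\ev(A\mid\mcA)-\ev A$ on $\mcB$-measurable matrices has norm at most $\rho_0$ for $\|\cdot\|_{(2)}$. It has norm at most $2$ for the essential supremum of the operator norm. By complex interpolation of these spaces \citep{px}, its norm for $\|\cdot\|_{(p)}$ is at most $2\rho_0^{2/p}$. Split a sum of $Rl$ terms into $R$ consecutive sums, and subtract from each its conditional mean given the earlier terms. By \ref{F:rx},
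\[
x_{Rl}\le\{2(pR)^{1/2}+2R\rho_0^{2/p}\}x_l\le R^{2/3}x_l,
\]
provided that $R$ is chosen large and then $\rho_0$ small. This proves (ii) for powers of $R$. Expanding $M$ in base $R$ gives the general case.
\end{proof}

\begin{lemma}\label{lem:gram}
Assume $(\rho)$.
\begin{enumerate}[label=(\roman*)]
\item Let $f$ be as in Theorem~\ref{thm:bilinear}. Split an interval of length $\ell$ into $M\le d$ equal intervals, and let $U$ be the $d\times M$ matrix of the sums of $f$ over them. For every $p\ge4$,
\[
\|U\|_6\lesssim(\ell d)^{1/2}M^{1/p-1/2},\qquad\|U\|_{F,2}\lesssim(\ell d)^{1/2}.
\]
\item Suppose also that Assumption~\ref{as:moments} holds and $d\le n^{1-\delta}$. If $B\ge n^{1-\delta/2}$ is a power of two, then $\ev\|B^{-1}\sum_{i\le B}X_i\Xt_i^\top-G\|\lesssim n^{-\delta/12}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $u_i$ be the columns of $U$ and $l=\ell/M$. By \ref{F:moment} and Minkowski's inequality, $\|u_i\|_{2p}^2\lesssim ld$ and $\|\ev u_iu_i^\top\|\lesssim l$. This gives the Frobenius bound. Lemma~\ref{lem:matrix}(i) with $A_i=u_iu_i^\top$ gives
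\[
\|U\|_6^2\le\|UU^\top\|_{(p)}\lesssim M^{2/p}ld+Mld^{1/p}\lesssim\ell d\,M^{2/p-1},
\]
where the last step uses $M\le d$.

(ii) Let $S_i=(X_i^\top,\Xt_i^\top)^\top$. It suffices to bound the average of $S_iS_i^\top-\ev S_iS_i^\top$. Let $l\in[d,2d)$ be a power of two. By Lemma~\ref{lem:matrix}(i), the average over $l$ consecutive times has $\|\cdot\|_{(p)}$-norm at most $C(l^{2/p-1}d+d^{1/p})\lesssim n^{2/p}$. There are $B/l\ge n^{\delta/2}/2$ such averages. By Lemma~\ref{lem:matrix}(ii), their mean has norm at most $Cn^{2/p-\delta/6}$. Take $p=24/\delta$.
\end{proof}

\subsection{The Bilinear Inequality}\label{sup:bilinear}
\textbf{Proof sketch:} We subdivide the two intervals in turn. Subdividing $I'$ produces a martingale in forward time, and subdividing $I$ produces one in reversed time. In each case $\Phi$ belongs to the initial $\sigma$-field. When one interval is cut into $M$ pieces, the predictable part of its sums grows by a factor $M^\nu$. By then, however, the other interval has also been cut into about $M$ pieces, and Lemma~\ref{lem:gram} provides a factor of nearly $M^{-1/2}$. The errors therefore decrease geometrically. Dyadic martingale approximation of a single sum is classical \citep{pu}; the gain here comes from the alternation.

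\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bilinear}}]
\textbf{Step 1: predictable parts.} Let $l=2^i$. Split $\{1,\dots,l\}$ into $\{1\}$ and the intervals $(2^j,2^{j+1}]$, $0\le j<i$. Applying the definition of $\rho_Z$ and \ref{F:moment} to each coordinate gives
\begin{equation}\label{eq:predictable}
\Big\|\ev\Big\{\sum_{t=1}^lf(Z_t)\ \Big|\ Z_t,\ t\le0\Big\}\Big\|_2\lesssim d^{1/2}\sum_{j=0}^{i}2^{j/2}\rho(2^j)\lesssim(ld)^{1/2}\rho(l).
\end{equation}
The last step uses $\rho(2^j)\lesssim(l/2^j)^\nu\rho(l)$ and $\nu<1/2$. Maximal correlation is symmetric, so the same bound holds for a sum of $g$ conditioned on all later observations.

\textbf{Step 2: one subdivision.} Choose $p\ge4$ and an integer $h\ge1$ with
\begin{equation}\label{eq:ph}
1/p+2/h<\min(\eta,\,1/2-\nu).
\end{equation}
Let $U_j$ be the $d\times2^j$ matrix of the sums of $g$ over the $2^j$ equal pieces of $I$. Define $V_k$ in the same way from $f$ and $I'$. Put
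\[
F(j,k)=\|U_j^\top\Phi^\top V_k\|_{F,3/2}.
\]
The quantity to be bounded is at most $F(0,0)$.

Suppose that $2^j\le d$ and $2^{k+h}\le d$. Let $y_i$ be the columns of $V_{k+h}$. Let $\pi_i$ be the conditional mean of $y_i$ given all observations before its piece, and let $\Pi$ have columns $\pi_i$. By \eqref{eq:predictable},
\[
\|\Pi\|_{F,2}\lesssim(\ell d)^{1/2}\rho(\ell2^{-k-h})\lesssim(\ell d)^{1/2}\rho(\ell)2^{\nu k}.
\]
The matrix $A=U_j^\top\Phi^\top$ is a function of the observations before $I'$. Let $\mathbf e(i)\in\R^{2^k}$ be the coordinate vector with index $\lceil i/2^h\rceil$. Then
\[
AV_k=\sum_iA(y_i-\pi_i)\mathbf e(i)^\top+A\sum_i\pi_i\mathbf e(i)^\top .
\]
The first sum is a martingale in the Hilbert space of matrices with the Frobenius norm, and its square function is $\|A(V_{k+h}-\Pi)\|_F$. The second term has Frobenius norm at most $2^{h/2}\|U_j\|\,\|\Pi\|_F$. By \ref{F:burkholder}, H\"older's inequality and Lemma~\ref{lem:gram}(i),
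\begin{align}
F(j,k)&\le2F(j,k+h)+(2+2^{h/2})\|U_j\|_6\|\Pi\|_{F,2}\nonumber\\
&\le2F(j,k+h)+C\ell d\rho(\ell)\,2^{\nu k+(1/p-1/2)j}.\label{eq:forward}
\end{align}
The factor $2$ in front does not depend on $h$. The matrix $V_k^\top\Phi$ is a function of the observations after $I$. Hence the same argument in reversed time gives, for $2^k\le d$ and $2^{j+h}\le d$,
\begin{equation}\label{eq:backward}
F(j,k)\le2F(j+h,k)+C\ell d\rho(\ell)\,2^{\nu j+(1/p-1/2)k}.
\end{equation}

\textbf{Step 3: iteration.} Put $F_i=F(ih,ih)$, and let $i_*$ be the largest integer with $2^{i_*h}\le d$. For $i<i_*$, apply \eqref{eq:forward} and then \eqref{eq:backward} to obtain
\[
F_i\le4F_{i+1}+C\ell d\rho(\ell)\,2^{ih(\nu+1/p-1/2)}.
\]
At the last level, Lemma~\ref{lem:gram}(i) gives $F_{i_*}\le\|U_{i_*h}\|_6\|V_{i_*h}\|_{F,2}\lesssim\ell d^{1/2+1/p}$. Since $4^{i_*}\le d^{2/h}$,
\[
F_0\lesssim\ell d\rho(\ell)\sum_{i\ge0}2^{ih(2/h+\nu+1/p-1/2)}+\ell d^{1/2+1/p+2/h}.
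\]
By \eqref{eq:ph} the series converges and the last exponent is below $1/2+\eta$.
\end{proof}

\subsection{Convergence Rate}\label{sup:rate}
Fix one of the two trajectories and omit its superscript. Write
\[
\Delta_t=\theta_t-\theta^*,\qquad E_t=\frac1{B_t}\sum_{i\in I_t}X_i\Xt_i^\top-G,\qquad\xi_t=\frac1{B_t}\sum_{i\in I_t}X_i\epsilon_i,\qquad Q=I-\gamma G .
\]
Then \eqref{eq:sgd} reads
\begin{equation}\label{eq:recursion}
\Delta_t=Q\Delta_{t-1}-\gamma E_t\Delta_{t-1}+\gamma\xi_t .
\end{equation}
Assumption~\ref{as:moments} gives $\|G\|\le4K^2$, $\|G^{-1}\|\le K$ and $\|\theta^*\|\lesssim1$. Thus $\|Q\|^2\le1-2\gamma/K+16\gamma^2K^4\le1-\gamma/K$. With $\mu=1/(4K)$ and $q=1-\gamma\mu$, we obtain $\|Q\|+\gamma\mu\le q<1$. For deterministic unit vectors $u$ and $w$, fact \ref{F:moment} gives
\begin{equation}\label{eq:weak}
\ev(w^\top E_tu)^2+\ev(w^\top\xi_t)^2\lesssim1/B_t .
\end{equation}
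We also have $T+J\lesssim\log^2n$, $J\asymp N$, and $B_t\ge m/(2h_t^2)\gtrsim n/\log^5n$.

\begin{lemma}\label{lem:cross}
Let Assumptions~\ref{as:moments}--\ref{as:tuning} hold, and let $\mcW$ be a deterministic set of $O(\log^2n)$ vectors. Put $r_n=n^{-1/2-\delta/8}+b_n$. There is an event $\Omega$ with $\pr(\Omega)\to1$ such that, for all $w\in\mcW$ and $t\le T+J$,
\[
\ev\{1_\Omega|w^\top E_t\Delta_{t-1}|\}\lesssim\|w\|(q^t+h_t^3r_n).
\]
\end{lemma}
\begin{proof}
We may assume that the vectors in $\mcW$ have unit length.

\textbf{Case $(\rho)$.} Let $\Omega_t=\{\|E_t\|\le\mu\}$ and $\Omega=\bigcap_t\Omega_t$. By Lemma~\ref{lem:gram}(ii), $\pr(\Omega)\to1$. For $0\le j<t$, define
\[
\Phi_{t,j}=\{(Q-\gamma E_{t-1})1_{\Omega_{t-1}}\}\cdots\{(Q-\gamma E_{j+1})1_{\Omega_{j+1}}\},
\]
an empty product being the identity. Then $\|\Phi_{t,j}\|\le q^{t-1-j}$, and on $\Omega$,
\[
w^\top E_t\Delta_{t-1}=w^\top E_t\Phi_{t,0}\Delta_0+\gamma\sum_{j=1}^{t-1}w^\top E_t\Phi_{t,j}\xi_j .
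\]
The first term is $O(q^t)$ on $\Omega$. For the $j$th summand, cut $I_t$ into $B_t/B_j$ intervals of length $B_j$. The matrix $\Phi_{t,j}$ depends only on observations between $I_j$ and $I_t$. Apply Theorem~\ref{thm:bilinear} to $I_j$ and each of these intervals, with $f(Z_i)=(X_i\Xt_i^\top-G)^\top w$, $g(Z_i)=X_i\epsilon_i$ and $\eta=\delta/4$. This gives
\[
\ev|w^\top E_t\Phi_{t,j}\xi_j|\lesssim q^{t-j}\,\frac{d\rho(B_j)+d^{1/2+\delta/4}}{B_j}\lesssim q^{t-j}h_j^3r_n .
\]
In the last step we used $n/B_j\le2Nh_j^2$, $\rho(B_j)\lesssim(n/B_j)^{1/2}\rho(n)$ and $d^{1/2+\delta/4}\le n^{1/2-\delta/4}$. Since $h_j\le h_t(1+t-j)$, summing over $j$ proves the claim.

\textbf{Cases $(\phi)$ and $(\alpha)$.} Let $u_t=\Delta_{t-1}/\|\Delta_{t-1}\|$, or a fixed unit vector if $\Delta_{t-1}=0$. The vector $u_1$ is deterministic. For $t\ge2$, a block of the other trajectory, of length at least $B_1$, separates $I_t$ from the data that determine $u_t$. Define
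\[
\Omega_t=\Big\{\|E_tu_t\|\le\mu,\ \max_{w\in\mcW}|w^\top E_tu_t|\le n^{-1/2+\delta/8},\ \|\xi_t\|\le n^{-\delta/4}\Big\}.
\]
If $u_t$ were independent of the data in $I_t$, then \eqref{eq:weak} and Markov's inequality would give
\begin{equation}\label{eq:indep}
\pr(\Omega_t^c)\lesssim(d+|\mcW|n^{1-\delta/4}+dn^{\delta/2})/B_t\lesssim n^{-c}.
\end{equation}
Under $(\phi)$, fact \ref{F:tv} adds at most $\phi(B_1)$ to this probability. The sequence $\phi^{1/2}(2^j)$ is summable and nonincreasing, hence $o(1/j)$. So $\phi(B_1)=o(\log^{-2}n)$.

Under $(\alpha)$, write $\|E_tu_t\|^2=\langle E_t^\top E_t,u_tu_t^\top\rangle$ and $(w^\top E_tu_t)^2=\langle E_t^\top ww^\top E_t,u_tu_t^\top\rangle$, using the Frobenius inner product. By \ref{F:dehling} and \eqref{eq:weak},
\begin{align*}
\ev\big[\|E_tu_t\|^2\,1\{\|E_t\|_F^2\le n\}\big]&\lesssim d/B_t+nB_1^{-\tau}\lesssim n^{-c},\\
\ev\big[(w^\top E_tu_t)^2\,1\{\|E_t^\top w\|\le1\}\big]&\lesssim1/B_t+B_1^{-\tau}\lesssim1/B_t .
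\end{align*}
By \eqref{eq:weak}, the two truncation events fail with probabilities at most $Cd^2/(nB_t)$ and $Cd/B_t$. Thus $\pr(\Omega_t^c)\lesssim n^{-c}$ holds again, as in \eqref{eq:indep}.

In both cases $\Omega=\bigcap_t\Omega_t$ has probability tending to one. On $\Omega$, recursion \eqref{eq:recursion} gives $\|\Delta_t\|\le q\|\Delta_{t-1}\|+\gamma n^{-\delta/4}$, so $\|\Delta_t\|\lesssim q^t+n^{-\delta/4}$. Hence $|w^\top E_t\Delta_{t-1}|\lesssim q^t+n^{-1/2-\delta/8}$ on $\Omega$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:expansion}}]
The bound on $\sigma_n$ is \ref{F:moment}. Put $w=G^{-\top}v$ and $z=v-w/\gamma$. Rearranging \eqref{eq:recursion} gives
\begin{equation}\label{eq:identity}
v^\top\Delta_t=w^\top\xi_t-w^\top E_t\Delta_{t-1}+z^\top(\Delta_t-\Delta_{t-1}).
\end{equation}
Apply Lemma~\ref{lem:cross} to the set consisting of $w$ and the vectors $(Q^\top)^iz$, $0\le i\le T+J$. Since
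\[
\Delta_t=Q^t\Delta_0+\gamma\sum_{j=1}^tQ^{t-j}(\xi_j-E_j\Delta_{j-1}),
\]
and $h_j\le1+t-j$ whenever $j\le t$ and $t\ge T$, we find for $T\le t\le T+J$ that
\[
\ev\{1_\Omega|z^\top\Delta_t|\}\lesssim q^t+\sum_{j=1}^tq^{t-j}(h_jm^{-1/2}+q^j+h_j^3r_n)\lesssim m^{-1/2}+r_n .
\]
Here we used that $(T+J)q^T$ decays faster than any power of $n$. Now average \eqref{eq:identity} over the $j$th group $\mathcal T_j$ of iterations. The last term telescopes. As $m^{-1/2}/J\asymp(nN)^{-1/2}$, for $k=a,b$ we get
\begin{equation}\label{eq:group}
v^\top(\bar\theta_j^k-\theta^*)=\frac HJ\sum_{t\in\mathcal T_j}w^\top\xi_t^k+O_P\{(nN)^{-1/2}+b_n\}.
\end{equation}
The mean of the leading terms over $j$ and $k$ is the average of $w^\top X_i\epsilon_i$ over an interval of length $2Jm$. Its complement in $\{1,\dots,n\}$ consists of two intervals of total length $O(m)$. By \ref{F:moment}, this average differs from $L_n$ by $O(\sqrt m/n)=O\{(nN)^{-1/2}\}$ in $L^2$.
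\end{proof}

\subsection{Asymptotic Normality}\label{sup:normal}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:normal}}]
The remainder in \eqref{eq:group} is now $o_P(n^{-1/2})$. Delete the last $l=\lceil\sqrt m\rceil$ times from each of the $2J$ blocks of the averaging phase. Let $S_1,\dots,S_{2J}$ be $m^{-1/2}$ times the sums of $w^\top X_i\epsilon_i$ over the shortened blocks. By \ref{F:moment}, the deletion changes each normalized sum by $O(m^{-1/4})$ in $L^2$, which is negligible because $2J\le\log n$. The $S_i$ are identically distributed, with bounded $p$th moments for some $p>2$.

In each case of Assumption~\ref{as:mixing}, both $\alpha_Z(l)$ and $\max_{i\ne j}|\ev S_iS_j|$ are $o(1/\log n)$. Under $(\rho)$ or $(\phi)$, this holds because $\rho_Z(2^j)$ is bounded by a fixed summable nonincreasing sequence. Under $(\alpha)$, it follows from the standard bound $|\ev S_iS_j|\lesssim\alpha_Z(l)^{1-2/p}\|S_1\|_p^2$. Together with the comparison with $L_n$ at the end of the preceding proof, this shows that $\ev S_1^2=\sigma_n^2+o(1)$.

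By the inequality of \citet{vr}, the joint characteristic function of $S_1,\dots,S_{2J}$ differs from the product of the marginal ones by at most $32J\alpha_Z(l)=o(1)$. Lyapunov's theorem, \eqref{eq:group} and $2Jm/n\to1$ therefore show that the $2H$ variables
\[
\sigma_n^{-1}\sqrt{n/(2H)}\;v^\top(\bar\theta_j^k-\theta^*),\qquad j\le H,\ k=a,b,
\]
converge jointly to independent standard normal variables $\chi_j^k$. Consequently, jointly,
\[
\frac{\sqrt n\,v^\top(\bar\theta-\theta^*)}{\sigma_n}\Rightarrow\frac1{\sqrt{2H}}\sum_{j=1}^H(\chi_j^a+\chi_j^b),\qquad
\frac{n\widehat S^2}{\sigma_n^2}\Rightarrow\frac1H\sum_{j=1}^H\frac{(\chi_j^a-\chi_j^b)^2}2 .
\]
The sums are independent of the differences, which proves both statements.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:example} and Theorem~\ref{thm:optimal}}\label{sup:lower}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:example}}]
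(i) Finite dependence is immediate. Stack the innovations $\zeta_i$, $-L<i\le0$, into a vector $\Gamma$. The past $(Z_t)_{t\le0}$ and the future $(Z_t)_{t\ge1}$ are conditionally independent given $\Gamma$. Let $\varrho$ be the maximal correlation between $\Gamma$ and the whole series. For centered functions $U$ of the past and $V$ of the future,
\[
\ev(UV)=\ev\{\ev(U\mid\Gamma)\ev(V\mid\Gamma)\}\le\varrho^2\|U\|_2\|V\|_2 .
\]
It remains to show that $\varrho^2\le r$.

Let $\mathcal V$ be generated by all the $W_t$ and by the $\zeta_i$ not in $\Gamma$. It is independent of $\Gamma$. Given $\mathcal V$, only the pairs $(D_t,Y_t)$ with $|t|<L$ carry information about $\Gamma$. After a known shift they equal $M\Gamma$ plus standard Gaussian noise, where $M$ is a $\mathcal V$-measurable matrix. For $x=(x_i)_{-L<i\le0}$, the Cauchy--Schwarz inequality gives
\[
\|Mx\|^2=2\kappa^2\sum_{|t|<L}\Big(\sum_{i\in(t-L,t]\cap(-L,0]}W_t^\top x_i\Big)^2\le2\kappa^2L\,\Big\|\sum_{|t|<L}W_tW_t^\top\Big\|\,\|x\|^2 .
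\]
The expected norm of this Wishart matrix is $O(L+d)$, so $\ev\|M\|^2\le C\kappa^2n^2\le r$ for small $c_0$. For jointly Gaussian vectors the maximal correlation equals the largest canonical correlation \citep{kr}, which here is at most $\|M\|$ conditionally on $\mathcal V$. A centered function $F(\Gamma)$ remains centered given $\mathcal V$, and so
\[
\ev\big[\ev\{F(\Gamma)\mid\mathcal V,(Z_t)_{t\in\mathbb Z}\}^2\big]\le\ev\|M\|^2\,\ev F(\Gamma)^2 .
\]
Thus $\varrho^2\le r$.

(ii) Put $s_L=(d-1)L\kappa^2$, so that $s_n=s$ and $s_{2n}=2s$. The variables $D_t^\circ=D_t-b^\top W_t$ and $Y_t^\circ=Y_t-b^\top W_t$ are orthogonal to $W_t$. Moreover $\ev(D_t^\circ)^2=1+s_L$ and $\ev(D_t^\circ Y_t^\circ)=s_L$. Hence $\theta_1^*=s_L/(1+s_L)$.

(iii) In both experiments $(\beta_1,\dots,\beta_n)$ is centered Gaussian and independent of the $W_t,e_t,e_t'$. The covariance of $\beta_t$ and $\beta_{t'}$ is $\kappa^2(2n-|t-t'|)I_{d-1}$ under $P_{0,2n}$. Under the mixture it is $\{n\kappa^2+\kappa^2(n-|t-t'|)\}I_{d-1}$, which is the same.
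\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:optimal}}]
Theorems~\ref{thm:expansion} and~\ref{thm:normal} hold along every sequence of laws, and hence uniformly over $\mathcal P_n$. They give the upper bound in (i). They also give sufficiency in (ii), on choosing $N\to\infty$ with $N\le\log n$ and $N^{3/2}d\rho(n)=o(\sqrt n)$.

For the converses, use Proposition~\ref{prop:example} with $r=\rho(2n)$, which is at most one for large $n$. Then $s\asymp d\rho(n)/n\to0$. We check that $P_{b,L}\in\mathcal P_n$ whenever $\|b\|\le1$. Part (i) of the proposition gives $\rho_Z(k)\le\rho(k)$ for all $k$. Given $\beta_t$, the variable $W_t^\top\beta_t$ is $N(0,\|\beta_t\|^2)$, and $\|\beta_t\|_p\lesssim\sqrt p$. So the moment bounds hold with an absolute constant. For $u=(u_1,u_2^\top)^\top$,
\[
u^\top Gu=(1+s_L)u_1^2+\|u_1b+u_2\|^2\ge\|u\|^2/3 .
\]
Finally, $v^\top G^{-1}X_t=D_t^\circ/(1+s_L)$, and $\epsilon_t-e_t'$ does not involve the sequence $(e_t')$. Conditioning on all other variables gives $\sigma_n^2\ge1/(1+s_L)\ge1/3$.

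Write $\vartheta_0=s/(1+s)$ and $\vartheta_1=2s/(1+2s)$, so that $\vartheta_1-\vartheta_0\ge s/6$. Let $\Lambda=N(0,n\kappa^2I_{d-1})$. Markov's inequality gives $\Lambda(\|b\|>1)\le s$. By part (iii) of the proposition, every event $A$ determined by the sample satisfies
\begin{equation}\label{eq:mixture}
\Big|P_{0,2n}(A)-\int_{\|b\|\le1}P_{b,n}(A)\,\Lambda(db)\Big|\le s .
\end{equation}

Take $A=\{\widehat\theta\ge(\vartheta_0+\vartheta_1)/2\}$. By \eqref{eq:mixture}, the supremum over $\mathcal P_n$ of $P(|\widehat\theta-\theta_1^*|\ge s/12)$ is at least $(1-s)/2$. Next consider i.i.d.\ data with $X_t\sim N(0,I_d)$, standard normal errors, and $\theta^*\in\{0,n^{-1/2}v\}$. The two sample laws have Kullback--Leibler divergence $1/2$, so their total variation distance is at most $1/2$. Under one of them, $|\widehat\theta-\theta_1^*|\ge n^{-1/2}/2$ with probability at least $1/4$. These two bounds prove (i).

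Suppose now that $\widehat\theta$ has the uniform normal limit in (ii), and take $A=\{\widehat\theta\le\vartheta_0\}$. Then $P_{b,n}(A)\to1/2$ uniformly over $\|b\|\le1$, so \eqref{eq:mixture} gives $P_{0,2n}(A)\to1/2$. On the other hand, $P_{0,2n}(A)$ is within $o(1)$ of the standard normal distribution function at $-\sqrt n(\vartheta_1-\vartheta_0)/\sigma_n$, where $\sigma_n\lesssim1$ is computed under $P_{0,2n}$. Hence $\sqrt n\,s\to0$, that is, $d\rho(n)=o(\sqrt n)$.
\end{proof}

\end{document}
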